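# Cross Entropy Approximation of Structured Covariance Matrices on an Arbitrary Array Manifold

Claude

*Autonomous unpublished manuscript*

*Abstract:* Liou and Musicus found the minimum cross entropy fit of $P$ sources plus noise of known shape to an $N\times N$ covariance matrix, $N>P$, when the steering vectors are unconstrained. We extend their result to steering vectors confined to any closed set of directions. A concave maximization of a generalized form of their eigenvalue formula gives the optimum to within $\log(P^P/P!)<P$ nats, whatever the array size or signal strength. It is exact when the set is defined by one strictly feasible quadratic inequality. For a finite list of steering vectors, a polynomial time algorithm with $k<N$ sources recovers, to arbitrary precision, a fraction $k/(k+P)$ of the gain of any $P$-source model over its own noise term. We determine the best worst-case guarantee at every signal strength, to leading order in $P$ and assuming $\mathsf P\ne\mathsf{NP}$. Under the same assumption, the reverse cross entropy fit cannot be approximated to any polynomial additive error.

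*Key words and phrases:* Array Manifold, Approximation Algorithms, Eigenvector Methods, Hyperbolic Polynomials, Minimum Cross Entropy, Structured Covariance

## 1. Introduction

Direction finding and adaptive beamforming often begin by replacing a measured covariance matrix with a model made of a few sources and noise. For an uncalibrated array, Liou and Musicus [1] showed that the best model under both the cross entropy (CE) and reverse cross entropy (RCE) criteria is built from generalized eigenvectors. Their RCE solution is also that of probabilistic principal component analysis [2], and spectral solutions are now known for many invariant divergences and constraint sets [3]. These results depend on rotation invariance. It is lost once the steering vectors must lie on an array manifold, as they must if the model is to give directions of arrival. Work on that case treats one source [4], or uses greedy and local iterations [5,6,7]. We know of no earlier worst-case guarantee for several sources on a general manifold.

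The closest guarantees concern determinant maximization [8,9,10], where one selects unweighted vectors and the background matrix is fixed or absent. From Nikolov [8] and Singh and Xie [9] we take independent sampling, its derandomization, and the factorial loss that it incurs. Our lower bound is analogous to the ellipsoid bound in [8]. We also use Gårding's hyperbolic polynomials [11] and Gurvits's capacity method [12]. Hardness of volume maximization was shown in [13,14], but with constants too weak for our purpose, so we prove the gap that we need, following the pattern of Feige's partition systems [15].

In this paper we optimize the directions, the source powers and the noise level together. Section 2 states the problem. Section 3 extends the eigenvalue formula of [1], gives an algorithm with a matching hardness result, and shows that CE and RCE behave very differently on calibrated arrays. The proofs are in the appendices.

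## 2. Problem Statement

Let $p=N(0,R)$ be a real or complex Gaussian density in dimension $N$, with $R\succ0$, and let $W\succ0$ be the known shape of the noise covariance. An *array manifold* is a nonempty set $\mathcal A$ of nonzero vectors whose directions $a/\|a\|$ form a closed set. A *$P$-source model* is a density $q=N(0,X)$ with

$$X=zW+\sum_{i=1}^P\Lambda_ia_ia_i^H,\qquad z=\sigma^2>0,\quad \Lambda_i\ge0,\quad a_i\in\mathcal A. \tag{1}$$

All of $z,\Lambda_i,a_i$ are unknown, and $1\le P<N$. Apart from a factor $1/2$ for real data, the two Kullback measures are

$$\text{CE:}\quad h(X)=\operatorname{tr}(R^{-1}X)-N-\log|R^{-1}X|,$$

$$\text{RCE:}\quad \tilde h(X)=\operatorname{tr}(X^{-1}R)-N-\log|X^{-1}R|.$$

Let $h_P^*$ and $\tilde h_P^*$ be their infima over (1). The problem solved in [1] is the case where $\mathcal A$ contains every nonzero vector.

Whitening $R$ and $\mathcal A$ changes neither measure, so we take $W=I$. Put $C=R^{-1}$, $t=\operatorname{tr}C$ and $\kappa=N+\log|C|$. Then

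$$h(zI+Y)=tz+\operatorname{tr}(CY)-\log|zI+Y|-\kappa .$$

The *gain* of the model $X=zI+Y$ is $g=h(zI)-h(X)$, the cross entropy removed by its sources. An optimal model has $g\ge0$.

We write $(k)_j=k(k-1)\cdots(k-j+1)$, and $e_j(Y)$ for the $j$th elementary symmetric function of the eigenvalues of $Y$. Statements about running time assume rational data and a manifold given as a finite list.

## 3. Application to Calibrated Array Beamforming

Let $B\succ0$ have eigenvalues $\beta_1\le\dots\le\beta_N$ and orthonormal eigenvectors $u_i$. Let $s>0$ be the unique root of

$$\sum_{i=1}^P\min(\beta_i,s)+(N-P)s=t, \tag{2}$$

and define

$$X_P(B)=\frac1sI+\sum_{i=1}^P\Big(\frac1{\beta_i}-\frac1s\Big)_+u_iu_i^H, \tag{3}$$

$$\Psi_P(B)=\sum_{i=1}^P\log\min(\beta_i,s)+(N-P)\log s-\log|C|. \tag{4}$$

For $B=C$, the number $1/s$ is the harmonic mean of the $N-P$ smallest eigenvalues of $R$. Then (3) and (4) are the CE model and the optimal value found in [1].

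That value can be arbitrarily far below the calibrated optimum. For example, take $P=1$, $R=\operatorname{diag}(1,M,1)$ and $\mathcal A=\{(1,0,0)^T\}$, and let $M\to\infty$. We therefore allow any $B$ whose Capon spectrum $1/(a^HBa)$ lies above that of the data:

$$L_P=\sup\{\Psi_P(B):\ B\succ0,\ \ a^HBa\le a^HCa\ \text{ for all }a\in\mathcal A\}. \tag{5}$$

**Theorem 1.** *The function $\Psi_P$ is concave, and for every array manifold*

$$L_P\le h_P^*\le L_P+\log\frac{P^P}{P!}.$$

*If $\mathcal A=\{a\ne0:a^HQa\ge0\}$, where $Q$ is Hermitian and has a positive eigenvalue, then*

$$h_P^*=L_P=\max\{\Psi_P(C-\nu Q):\ \nu\ge0,\ C-\nu Q\succ0\}.$$

*At a maximizing $\nu$, the matrix $X_P(C-\nu Q)$ is an optimal model, for a suitable choice of eigenvectors in case of ties.*

Taking $Q=I$ gives $\nu=0$ and recovers the CE solution of [1]. Taking $Q=\Pi-\tau I$, with $\Pi$ a nonzero projector and $0<\tau<1$, solves the case where every steering vector has at least a fraction $\tau$ of its energy in a known subspace.

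For a general manifold, a model with $k$ sources, $1\le k<N$, is found as follows. Let $\mathcal K$ be the convex cone generated by the matrices $aa^H$, $a\in\mathcal A$, and put

$$D_k(z,Y)=\sum_{j=0}^kc_jz^{N-j}e_j(Y),\qquad c_j=\frac{(k)_j}{k^j}.$$

**CALIBRATED CE BEAMFORMING ALGORITHM**

1. Find $z_*>0$ and $Y_*\in\mathcal K$ minimizing the convex function
$$\Phi(z,Y)=tz+\operatorname{tr}(CY)-\log D_k(z,Y)-\kappa .$$

2. If $Y_*=0$, return $z_*I$. Otherwise write $Y_*$ as a finite sum $\sum_l\omega_lA_l$, with $\omega_l>0$, $A_l=a_la_l^H/(a_l^HCa_l)$ and $a_l\in\mathcal A$. Put $\omega=\sum_l\omega_l$ and $X_0=z_*I$.

3. For $i=1,\dots,k$, set $X_i=X_{i-1}+(\omega/k)A_l$, with $l$ chosen to maximize
$$\sum_j(k-i)_j\,[x^j]\,\big|X_i+xY_*/k\big| . \tag{6}$$
Here $[x^j]$ extracts a coefficient. Return $\hat X=X_k$.

To describe its accuracy, let $\varphi(p)=p+(1-p)\log(1-p)$ on $[0,1]$. For real $\ell$ and $\alpha>0$ define

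$$\psi(\ell)=\max_{0\le p\le1}\{p\ell-\varphi(p)\},\qquad 
\psi_\alpha(\ell)=\max_{0\le p\le\min(1,\alpha)}\{p\ell-\varphi(p)-\alpha\varphi(p/\alpha)\}.$$

Both vanish for $\ell\le0$. For $\ell\ge0$ we have $\psi(\ell)=\ell-1+e^{-\ell}$, which is the gain from fitting one eigenvalue that is $e^\ell$ times the noise level. Define the loss curve $\Delta_\alpha$ on $[0,\infty)$ by

$$\Delta_\alpha(\psi(\ell))=\psi(\ell)-\psi_\alpha(\ell).$$

For example, $\Delta_1(\psi(\ell))=(1-e^{-\ell/2})^2$ for $\ell\ge0$. Appendix B shows that $\Delta_\alpha$ is increasing and concave, with

$$\Delta_\alpha(0)=0,\qquad \Delta_\alpha'(0)=\frac1{1+\alpha},\qquad \Delta_\alpha(\infty)=\alpha\varphi(1/\alpha)\le\frac1\alpha\ \text{ if }\alpha\ge1. \tag{7}$$

**Theorem 2.** *For every array manifold and all $1\le k,P<N$, the $k$-source model $\hat X$ has the following properties.*

*(a) If $k\ge P$, then*
$$h(\hat X)\le L_P+\log\frac{k^P}{(k)_P}\le h_P^*+k\,\varphi(P/k).$$

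*(b) For every $P$-source model $X$ with gain $g\ge0$,*
$$h(\hat X)\le h(X)+P\,\Delta_{k/P}(g/P)\le h(X)+\frac{P}{k+P}\,g .$$

*For a finite rational list, these bounds are achieved up to an additive $\eta$, deterministically, in time polynomial in the input length and $\log(1/\eta)$.*

The algorithm does not use $P$, so one run competes with all model orders. It needs no separation between the sources, no bound on the condition number of $R$, and no assumption that the model is correct. With $k=P$ it loses less than one nat per source, and at most half of the gain.

Over general manifolds, the whole curve in (b) is optimal.

**Theorem 3.** *Fix rationals $\alpha>0$, $\rho>1$ and $\varepsilon>0$, and let $\gamma=\psi(\log\rho)$. Consider finite lists for which $R=\operatorname{diag}(\rho I_P,I_{N-P})$ is itself a $P$-source model with $z=1$, so that its gain is $P\gamma$. Let $k=\alpha P<N$ be an integer. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm returns, on all such instances, a $k$-source model with*
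$$h\le P\,(\Delta_\alpha(\gamma)-\varepsilon).$$

By (7), letting $\rho\to\infty$ shows that the error $k\varphi(P/k)$ in (a) cannot be reduced by any constant factor. Letting $\rho\to1$ shows that the fraction $k/(k+P)$ of the gain cannot be increased. These are worst-case statements, and a particular geometry, such as a uniform linear array, may allow more.

For an uncalibrated array, the CE and RCE solutions differ only in the noise estimate [1]. On a general manifold, RCE is much harder.

**Theorem 4.** *Fix an integer $c\ge1$. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm for finite lists always returns a $cP$-source model with $\tilde h\le c\,\tilde h_P^*+N^c$.*

When $R$ is a sample covariance, $\tilde h$ is an increasing affine function of the negative log likelihood. Theorem 4 therefore applies to maximum likelihood estimation of uncorrelated Gaussian sources.

## 4. Conclusion

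The eigenvalue formula for the CE fit extends to calibrated arrays once the inverse covariance is replaced by the best matrix with a larger Capon spectrum. The extended formula is exact under one strictly feasible quadratic constraint, and is accurate to one nat per source on any manifold. For finite lists of steering vectors, one convex program and a rounding step attain the best polynomial time guarantee, to leading order in $P$, unless $\mathsf P=\mathsf{NP}$. Under the same assumption RCE has no comparable guarantee. This is a computational reason to prefer CE for calibrated arrays.

## A. Derivation of the Eigenvalue Formula

For $B\succ0$ let

$$J_B(z,Y)=tz+\operatorname{tr}(BY)-\log|zI+Y|-\kappa .$$

We minimize $J_B$ over $z>0$ and all $Y\succeq0$ of rank at most $P$. Let $y_1\ge\dots\ge y_P$ be the leading eigenvalues of $Y$. The trace inequality gives $\operatorname{tr}(BY)\ge\sum_i\beta_iy_i$, with equality exactly when $B$ and $Y$ have a common eigenbasis with this pairing. Each term $\beta_iy_i-\log(1+y_i/z)$ has the unique minimizer $y_i=(1/\beta_i-z)_+$, and these values are correctly ordered. Hence

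$$\min_YJ_B(z,Y)=h(zI)-\sum_{i=1}^P\psi(\ell_i),\qquad \ell_i=-\log(z\beta_i). \tag{8}$$

The derivative of (8) in $z$ is $t-(N-P)/z-\sum_{i\le P}\min(\beta_i,1/z)$. It is strictly increasing, and by (2) it vanishes at $z=1/s$. There $tz+\operatorname{tr}(BY)=N$, so

$$\min_{z,Y}J_B(z,Y)=\Psi_P(B), \tag{9}$$

and the minimizers are given by (3). The only freedom in (3) is the choice of a subspace of fixed dimension in the eigenspace of $\beta_P$. The set of minimizers is thus a continuous image of a Grassmannian, and is compact and connected.

By (9), $\Psi_P$ is a minimum of affine functions of $B$, so it is concave. If $B$ is feasible in (5), then $h(zI+Y)\ge J_B(z,Y)$ for every model. Hence $L_P\le h_P^*$. The upper bound in Theorem 1 is Theorem 2(a) with $k=P$.

Now let $\mathcal A=\{a\neq0:a^HQa\ge0\}$. Since $Q$ has a positive eigenvalue, the values $\nu\ge0$ with $C-\nu Q\succ0$ form a bounded interval $[0,\nu_0)$. All these matrices are feasible in (5). As $\nu\to\nu_0$ we have $\beta_1\to0$, while $s\le t/(N-P)$. So $f(\nu)=\Psi_P(C-\nu Q)$ tends to $-\infty$, and has a maximizer $\nu_*$.

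Let $\mathcal M$ be the set of minimizers in (9) at $\nu_*$. By (2) and (3), the minimizers for nearby $\nu$ stay in a compact set with $z>0$. Danskin's formula for the derivative of a minimum then gives

$$f'_+(\nu_*)=-\max_{\mathcal M}\operatorname{tr}(QY),\qquad f'_-(\nu_*)=-\min_{\mathcal M}\operatorname{tr}(QY).$$

We have $f'_+(\nu_*)\le0$, and also $f'_-(\nu_*)\ge0$ if $\nu_*>0$. Because $\mathcal M$ is connected, it contains a point $(z,Y)$ with $\operatorname{tr}(QY)\ge0$ and $\nu_*\operatorname{tr}(QY)=0$.

We finish with the rank-one decomposition used by Sturm and Zhang [16]. Write $Y=VV^H$ with $P$ columns. By the Schur–Horn theorem we may rotate $V$ so that $V^HQV$ has constant diagonal $\operatorname{tr}(QY)/P\ge0$. Every nonzero column of $V$ then lies in $\mathcal A$, so $zI+Y$ is a $P$-source model. Its cross entropy is $f(\nu_*)+\nu_*\operatorname{tr}(QY)=f(\nu_*)\le L_P$, which proves the exact formula. ∎

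## B. Derivation of the Calibrated CE Algorithm

**Convexity.** We use Gårding's theorem [11]. Let $D$ be a real homogeneous polynomial with $D(e)>0$, such that $x\mapsto D(v+xe)$ has only real roots for every real $v$. Then $\{v:D(v+xe)\ne0\text{ for all }x\ge0\}$ is an open convex cone, and $\log D$ is concave on it.

If $Y$ is any Hermitian matrix, with eigenvalues $y_i$, then

$$D_k(z,Y)=z^{N-k}k^{-k}\Big[\prod_{i=1}^N\Big(1+y_i\frac d{dx}\Big)x^k\Big]_{x=kz}.$$

For real $y$, the operator $1+y\,d/dx$ preserves real-rootedness (the Hermite–Poulain theorem). So Gårding's theorem applies to $D_k$ with $e=(1,0)$. The cone contains every $(z,Y)$ with $z>0$ and $Y\succeq0$. Thus $\Phi$ is jointly convex in $z$ and $Y$.

The cone $\mathcal K$ is closed, being generated by a compact set of matrices of trace one. On it, $D_k\le z^{N-k}(z+\operatorname{tr}Y/k)^k$. Since $k<N$, the sublevel sets of $\Phi$ are compact and avoid $z=0$. Hence the minimum $\Phi_*=\Phi(z_*,Y_*)$ is attained.

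**Rounding.** Let $Z_1,\dots,Z_k$ be independent, each equal to $(\omega/k)A_l$ with probability $\omega_l/\omega$. Then $\mathbb EZ_i=Y_*/k$. For $X\succ0$,

$$\mathbb E\,|X+Z_1+\dots+Z_r|=\sum_j(r)_j\,[x^j]\,|X+xY_*/k|.$$

To see this, reduce to $X=I$ and write $Z_i=v_iv_i^H$. The determinant on the left is the sum of the Gram determinants of all subfamilies of the $v_i$. By the Cauchy–Binet formula, a subfamily of size $j$ contributes $j!\,e_j(\mathbb EZ_1)$ in expectation.

In particular $\mathbb E|z_*I+\sum_iZ_i|=D_k(z_*,Y_*)$, and (6) is the conditional expectation of this determinant after $i$ choices. Step 3 never decreases it, so $|\hat X|\ge D_k(z_*,Y_*)$. Also $\operatorname{tr}(C\hat X)=tz_*+\omega=tz_*+\operatorname{tr}(CY_*)$. Therefore

$$h(\hat X)\le\Phi(z_*,Y_*). \tag{10}$$

This step does not use the optimality of $(z_*,Y_*)$.

**Removing the manifold.** Let $B=\nabla_Y\log D_k(z_*,Y_*)$. Its eigenvalues are $(\partial D_k/\partial y_i)/D_k\ge z_*^{N-1}/D_k>0$. The first order conditions at the minimum are

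$$\partial_z\log D_k=t,\qquad a^HBa\le a^HCa\ \ (a\in\mathcal A),\qquad \operatorname{tr}(BY_*)=\operatorname{tr}(CY_*).$$

So $B$ is feasible in (5). Moreover, the convex function obtained from $\Phi$ by replacing $\operatorname{tr}(CY)$ with $\operatorname{tr}(BY)$ has zero gradient and value $\Phi_*$ at $(z_*,Y_*)$. Consequently

$$\Phi_*\le tz+\operatorname{tr}(BY)-\log D_k(z,Y)-\kappa\qquad\text{for all }z>0,\ Y\succeq0, \tag{11}$$

whether or not $Y$ lies in $\mathcal K$.

**Part (a).** If $\operatorname{rank}Y\le P\le k$, then $D_k(z,Y)\ge c_P|zI+Y|$. Now (9) and (11) give $\Phi_*\le\Psi_P(B)-\log c_P\le L_P-\log c_P$. With (10), this is the first inequality. The second follows from $L_P\le h_P^*$ and

$$m\varphi(j/m)-1-\log m\ \le\ \log\frac{m^j}{(m)_j}\ \le\ m\varphi(j/m)\ \le\ \frac{j^2}m\qquad(0\le j\le m). \tag{12}$$

To obtain (12), compare $\sum_{i<j}-\log(1-i/m)$ with the corresponding integral, and use $\varphi(p)=\sum_{i\ge2}p^i/(i(i-1))\le p^2$.

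**The loss curve.** For $\ell>0$, the maximizer $p$ in $\psi_\alpha$ solves $(1-p)(1-p/\alpha)=e^{-\ell}$, and increases from $0$ with $\ell$. Thus $\psi_\alpha'(\ell)=p$ and $\psi'(\ell)=p(1+\alpha-p)/\alpha$, so

$$\Delta_\alpha'(\psi(\ell))=\frac{1-p}{1+\alpha-p}.$$

This is positive and decreases from $1/(1+\alpha)$. Hence $\Delta_\alpha$ is increasing and concave, and $\Gamma(\gamma)=\gamma-\Delta_\alpha(\gamma)$ is increasing and convex. If $\alpha\ge1$, then as $\ell\to\infty$ we have $\psi(\ell)-\ell\to-1$ and $\psi_\alpha(\ell)-\ell\to-1-\alpha\varphi(1/\alpha)$. This proves (7).

For part (b) we need a sharper lower bound on $D_k$. It is a bound of the Schrijver–Gurvits type for matchings (compare [17]), and we prove it by the method of [12].

**Lemma 1.** *Let $p_i\in[0,1]$ satisfy $x=\frac1k\sum_ip_i\le1$, and let $y_i=p_ie^{\ell_i}$. Then*

$$\log\sum_jc_je_j(y)-\sum_ip_i\ \ge\ \sum_i\big(p_i\ell_i-\varphi(p_i)\big)-k\varphi(x).$$

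*Proof.* Discard the indices with $p_i=0$, and assume that some remain. Put $f_0(u)=\prod_i(1+y_iu)$ and $f_{r+1}=f_r+f_r'/k$, so that $f_k(0)=\sum_jc_je_j(y)$. Each $f_r$ has positive coefficients and real roots, and so is log-concave on $[0,\infty)$. The weighted arithmetic-geometric mean inequality gives

$$1+v\ge(v/p)^p(1-p)^{-(1-p)}\qquad(v>0,\ 0<p\le1). \tag{13}$$

Given $u\ge0$, put $v=f_r'(u)/(kf_r(u))$ and $s=x/v$. Log-concavity gives $f_r(u+s/k)\le e^xf_r(u)$. Using (13) with $p=x$,

$$f_{r+1}(u)=(1+v)f_r(u)\ge e^{-\varphi(x)}s^{-x}f_r(u+s/k).$$

Apply this $k$ times, starting from $f_k(0)$. We obtain positive numbers $s_1,\dots,s_k$, with mean $\bar s$, such that

$$f_k(0)\ge e^{-k\varphi(x)}\frac{f_0(\bar s)}{(s_1\cdots s_k)^x}\ge e^{-k\varphi(x)}\frac{f_0(\bar s)}{\bar s^{\,kx}}.$$

Finally apply (13) to each factor $1+y_i\bar s$, with $p=p_i$. The powers of $\bar s$ cancel, and the claim follows. ∎

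**Part (b).** Let $z$ be the noise level of $X$, let $\alpha=k/P$, and define $\ell_i$ by (8) for the matrix $B$ above. Since $B$ is feasible, (8) gives $g\le\sum_{i\le P}\psi(\ell_i)$.

Let $p_i$ attain the maximum in $\psi_\alpha(\ell_i)$, and use $Y=\sum_{i\le P}(p_i/\beta_i)u_iu_i^H$ in (11). Then $\operatorname{tr}(BY)=\sum_ip_i\le k$, and $D_k(z,Y)=z^N\sum_jc_je_j(y)$ with $y_i=p_ie^{\ell_i}$. Convexity of $\varphi$ gives $k\varphi(x)\le\alpha\sum_i\varphi(p_i/\alpha)$. By Lemma 1 and the properties of $\Gamma$,

$$h(zI)-\Phi_*\ge\sum_{i=1}^P\psi_\alpha(\ell_i)=\sum_{i=1}^P\Gamma(\psi(\ell_i))\ge P\,\Gamma(g/P)=g-P\Delta_\alpha(g/P).$$

With (10) and $\Delta_\alpha(\gamma)\le\gamma/(1+\alpha)$, this proves (b).

**Running time.** For a finite list, use $z$ and the weights $\omega_l\ge0$ as variables. By homogeneity, the minimizer satisfies $tz+\sum_l\omega_l=N$. It also satisfies $tz=z\,\partial_z\log D_k\ge N-k\ge1$. On the simplex defined by these conditions, the logarithm of a Lipschitz constant for $\Phi$ is polynomial in the input length.

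Both $D_k$ and (6) are computed exactly by interpolating determinants. No square root of $W$ is needed, since in the original coordinates $z^{N-j}e_j$ is $[x^j]\,|zW+xY|/|W|$. The ellipsoid method finds a feasible point with $\Phi\le\Phi_*+\eta$ in the stated time, and (10) applies to that point. ∎

## C. Optimality of the CE Algorithm

For a family $S$ of vectors, let $G_S$ be its Gram matrix.

**Lemma 2.** *For every $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a list of rational unit vectors in $\mathbb R^n$:*

*(i) the list contains an orthonormal basis;*

*(ii) every sublist $S$ of $j\le n$ vectors satisfies $|G_S|\le\exp\{-n\varphi(j/n)+\varepsilon n\}$.*

*We may require $n$ to be a multiple of any fixed integer.*

We use two published results.

*Label cover* [15,18]. For each $\mu>0$ there are constants $d,K,q$ for which the following problem is NP-hard. We are given a simple bipartite graph $(V,V',E)$, with degree $d$ on $V$ and $K$ on $V'$, and maps $\pi_e:[q]\to[q]$. A labeling of the vertices satisfies $e=(v,w)$ if $\pi_e$ maps the label of $v$ to that of $w$. We must decide whether some labeling satisfies every edge, or none satisfies more than a fraction $\mu^2$.

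*Concentration* [19, Theorem 5.17]. Let $f$ be a function of independent Haar matrices from groups $SO(m_i)$, with all $m_i\ge m_0$. If $f$ is $\lambda$-Lipschitz in the joint Frobenius norm, then $\Pr\{|f-\mathbb Ef|\ge u\}\le2\exp\{-(m_0-2)u^2/(24\lambda^2)\}$.

*Proof of Lemma 2.* **Construction.** Let $b$ be a large constant, divisible by the prescribed integer. Put $m=Kb$, $r=db$ and $n=b|E|=m|V'|=r|V|$. Split $\mathbb R^n$ into blocks $\mathbb R^m$ indexed by $w\in V'$.

For each $w$ and label $c$, take a matrix $U_{w,c}\in SO(m)$ in block $w$. Assign $b$ of the $m$ column positions to each edge at $w$. For each $v\in V$ and label $l$, form an $n\times r$ matrix $F_{v,l}$ by collecting, for every edge $e=(v,w)$, the columns of $U_{w,\pi_e(l)}$ assigned to $e$. These columns are orthonormal. Take $T_{v,l}\in SO(r)$. The list consists of all columns of all the matrices $F_{v,l}T_{v,l}$.

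Suppose a labeling satisfies every edge. The corresponding matrices $F_{v,l}$ together contain exactly the columns of one $U_{w,c}$ in each block. They form an orthonormal basis, and still do after the rotations $T_{v,l}$. So (i) holds.

From now on, suppose that no labeling satisfies more than a fraction $\mu^2$ of the edges.

**Expected volume.** First let all the $U_{w,c}$ and $T_{v,l}$ be independent and Haar distributed. Fix a set $S$ of $j\le n$ positions in the list, of which $j_{v,l}$ belong to $(v,l)$.

The minors of a Haar matrix on a fixed set of columns are orthogonal random variables with equal second moments. Expand the exterior product of the vectors of $S$ in the minors of the $T_{v,l}$. This shows that $\mathbb E|G_S|=\mathbb E|G_J|$, where $J$ takes a uniformly random set of $j_{v,l}$ columns from each $F_{v,l}$, independently.

Fix $J$. If it repeats a column of some $U_{w,c}$, or has more than $m$ columns in a block, then $|G_J|=0$. Otherwise let it use $n_{w,c}$ columns of $U_{w,c}$, and put $n_w=\sum_cn_{w,c}$. Adjoining a Haar orthonormal $a$-frame to $a'$ independent vectors in $\mathbb R^m$ multiplies their Gram determinant by $(m-a')_a/(m)_a$ on average. By (12) and the convexity of $\varphi$,

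$$\mathbb E_U|G_J|=\prod_w\frac{(m)_{n_w}}{\prod_c(m)_{n_{w,c}}}
\le\exp\Big\{-n\varphi(j/n)+|V'|(1+\log m)+\sum_w\max_cn_{w,c}\Big\}.$$

Here we used $\sum_cn_{w,c}^2/m\le\max_cn_{w,c}$.

Call $v$ *heavy* if $\sum_lj_{v,l}>r/\mu$. At most $\mu|V|$ vertices are heavy. Since no column is repeated, an edge contributes at most $b$ to any one $n_{w,c}$. So the heavy vertices contribute at most $\mu n$ to the last sum.

For a labeling $\tau$ of $V'$, let $Z_\tau$ count the columns of $J$ that come from vertices that are not heavy and belong to one of the $U_{w,\tau(w)}$. Then

$$\exp\sum_w\max_cn_{w,c}\le e^{\mu n}\sum_\tau e^{Z_\tau}.$$

Let $\theta_{v,l}$ be the fraction of edges at $v$ satisfied by $l$ and $\tau$. Then

$$\mathbb EZ_\tau\le\frac r\mu\sum_v\max_l\theta_{v,l}\le\frac r\mu\,\mu^2|V|=\mu n.$$

The variable $Z_\tau$ is a sum of independent hypergeometric variables. Their exponential moments are at most those of the corresponding binomials [20], so $\mathbb Ee^{Z_\tau}\le e^{(e-1)\mathbb EZ_\tau}\le e^{2\mu n}$. There are $q^{|V'|}$ labelings $\tau$. With $\mu=\varepsilon/24$ and $b$ large, we conclude that

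$$\mathbb E|G_S|\le\exp\Big\{-n\varphi(j/n)+3\mu n+\frac nm(1+\log(mq))\Big\}\le\exp\{-n\varphi(j/n)+\varepsilon n/4\}. \tag{14}$$

**Regularization.** By uniform continuity there is an $A$ with $\varphi(x)-\varphi(x')\le\varepsilon/8+A(x-x')$ for $0\le x'\le x\le1$. Put $\delta=\varepsilon e^{-A}/8$. Apply (14) to each term of $|\delta I+G_S|=\sum_{S'\subseteq S}\delta^{|S\setminus S'|}|G_{S'}|$. This gives

$$\mathbb E|\delta I+G_S|\le e^{-n\varphi(j/n)+3\varepsilon n/8}(1+\delta e^A)^n.$$

By Jensen's inequality,

$$\mathbb E\log|\delta I+G_S|\le-n\varphi(j/n)+\varepsilon n/2. \tag{15}$$

Each column of each $U_{w,c}$ occurs in at most $q$ of the $F_{v,l}$. Hence $\sum_{v,l}F_{v,l}F_{v,l}^T\preceq q^2I$, and the spectrum of $G_S$ lies in $[0,q^2]$. Choose a polynomial $f$, of degree $d_0$, within $\varepsilon/8$ of $\log(\delta+x)$ on that interval. By (15), case (ii) will follow if we find fixed rational matrices $U_{w,c},T_{v,l}$ for which

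$$\operatorname{tr}f(G_S)\le\mathbb E\operatorname{tr}f(G_S)+\varepsilon n/4\qquad\text{for every }S. \tag{16}$$

**Removing the randomness.** For $1\le u\le d_0$, expand $\operatorname{tr}G_S^u$ by blocks. There are at most $|V|(dKq)^u$ terms, indexed by labeled closed walks of length $2u$. Each term is the trace of a product of $u$ factors

$$\Sigma_{v,l}\,T_{v,l}^T\,E_e^T\,U_{w,c}^T\,U_{w,c'}\,E_{e'}\,T_{v',l'} .$$

Here $\Sigma_{v,l}$ is the diagonal $0/1$ matrix that selects the positions in $S$. The $m\times r$ matrix $E_e$ has a single $b\times b$ identity block, in one of $dK$ possible places.

Color the graph greedily, with a number of colors depending only on $d,K,d_0$, so that distinct vertices within distance $2d_0$ have different colors. Now let $U_{w,c}$ and $T_{v,l}$ depend only on the color of the vertex and on the label. If this finite library of matrices is independent and Haar distributed, every term has the same expectation as before.

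Over all instances and all $S$, only $2^{O(b)}$ different products of this form occur. The trace of each is an $O(\sqrt b)$-Lipschitz function of the library. For fixed $\zeta>0$, it therefore deviates from its mean by $\zeta b$ or more with probability $e^{-\Omega(b^2)}$. The implied constants do not depend on $b$ or on the instance.

For large $b$, some library thus makes every deviation smaller than $\zeta b$. This is an open condition, and rational matrices are dense in the special orthogonal groups, so the library may be taken rational. Since $b|V|\le n$, a small enough $\zeta$, depending only on $f,d,K,q,\varepsilon$, gives (16). The library has constant size and does not depend on the instance. The reduction is therefore deterministic and takes polynomial time. ∎

*Proof of Theorem 3.* Apply Lemma 2 with $\varepsilon'=\varepsilon/6$, taking $n$ large and $k=\alpha n$ an integer. Choose an integer $M>\alpha$ such that

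$$M(z-1-\log z)\ge2|\log z|-\varepsilon'\qquad\text{for all }z>0.$$

Put $P=n$, $N=(M+1)n$ and $\ell=\log\rho$, and pad the vectors with zeros. In case (i), $R=I+(\rho-1)\sum_ia_ia_i^T$, where the sum runs over the orthonormal basis. So the instance is of the stated kind.

In case (ii), take any model $X=zI+\sum_{i\le k}\Lambda_ia_ia_i^T$, and put $s=\sum_i\Lambda_i$. Its gain $g$ satisfies

$$e^g=e^{-s/\rho}\sum_{S\subseteq[k]}z^{-|S|}\,|G_S|\prod_{i\in S}\Lambda_i .$$

Maclaurin's inequality gives $e_j(\Lambda)\le c_js^j/j!$, and we have $e^{-s/\rho}s^j/j!\le\rho^j$. Bound $c_j$ by (12) and $|G_S|$ by (ii). With $p=j/n\le\min(1,\alpha)$, the sets of size $j$ contribute at most

$$ek\,\exp\big\{n\,[\,p(\ell-\log z)-\varphi(p)-\alpha\varphi(p/\alpha)+\varepsilon'\,]\big\}.$$

Larger sets contribute nothing. For large $n$ it follows that $g\le n(\psi_\alpha(\ell)+|\log z|+2\varepsilon')$. On the other hand,

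$$\frac{h(zI)}n=\psi(\ell)+\frac{z-1}\rho-\log z+M(z-1-\log z)\ge\psi(\ell)+|\log z|-\varepsilon'.$$

Hence $h(X)=h(zI)-g\ge n(\Delta_\alpha(\gamma)-\varepsilon/2)$ for every $k$-source model. Running the supposed algorithm for its allotted time, and evaluating $h$ on its output, would distinguish (i) from (ii). ∎

## D. Hardness of the RCE Problem

We prove Theorem 4. For each constant $c$, given an integer $P$ and nonempty subsets of a finite set, it is NP-hard to decide whether $P$ of the subsets partition the set or no $cP$ of them cover it [21,22]. Replicate the elements so that their number $N$ is at least $cP+2$. Let $\mathcal A$ consist of the indicator vectors of the subsets, and let $R=I+M\mathbf 1\mathbf 1^T$ with $M\ge1$.

Suppose $a_1,\dots,a_P$ form a partition. By the Cauchy–Schwarz inequality, $X=I+MP\sum_ia_ia_i^T\succeq R$. Therefore

$$\tilde h_P^*\le\log|X|\le P\log M+P\log(2N^2).$$

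Suppose instead that no $cP$ subsets form a cover. In any $cP$-source model $X=zI+Y$, some coordinate vector $e$ then satisfies $Ye=0$. So $X^{-1}\succeq ee^T/z$, and also $|X|\ge z^N$. Minimizing over $z$,

$$\tilde h(X)\ge\frac Mz+N\log z-N-\log(1+MN)\ge(N-1)\log M-N\log N-\log(2N).$$

Since $N-1\ge cP+1$, this exceeds $c$ times the first bound by at least $\log M$ minus a polynomial in $N$. Take $\log_2M$ to be a sufficiently large polynomial in $N$. Then $R$ has polynomial length and the excess is greater than $N^c+1$, so the supposed algorithm would distinguish the two cases. ∎
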